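\documentclass[aps,onecolumn,amsmath,amssymb]{revtex4-2}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\g}{{\bf g}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\av}[1]{\langle#1\rangle}
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}

\title{The role of the centroid in high-dimensional Gaussian mixture classification:\\ an elementary proof of the fixed point equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider ridge-regularized classification of two noisy Gaussian clusters, with a number of samples proportional to the dimension. Mignacco, Krzakala, Lu and Zdeborov\'a characterized the classifier by a system of fixed point equations, using Gordon's minimax inequality. We give an elementary and self-contained proof, for general convex losses and cluster sizes. Its main step is a rotation of two Gaussian vectors, one sample and the centroid, which gives the law of the training margins. The equations are then the optimality conditions of the learning problem. We also prove that the fixed point is unique, and show that it can fail to exist for the hinge loss, in which case the rescaled weight vector tends to zero.
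\end{abstract}

\maketitle

\section{Introduction}

When the number of samples $n$ and the dimension $d$ grow together, the performance of a convex estimator is often governed by a few scalar equations. These equations are usually much easier to guess than to prove. This paper concerns a basic example, the mixture of two Gaussian clusters
\begin{equation}
{\bf x}_i=\frac{{\bf v}^*}{\sqrt d}\,y_i+\sqrt\Delta\,{\bf z}_i,\qquad i=1,\dots,n .
\end{equation}
Here ${\bf v}^*$ and the ${\bf z}_i$ are standard Gaussian vectors in $\R^d$, the label $y_i=\pm1$ equals $1$ with probability $\rho$, and all these variables are independent. A weight vector ${\bf w}$ and a bias $b$ are learned by minimizing
\begin{equation}\label{eq:loss}
{\cal L}({\bf w},b)=\sum_{i=1}^n\ell\Big[y_i\big(\tfrac1{\sqrt d}{\bf x}_i^\top{\bf w}+b\big)\Big]+\frac\lambda2\norm{{\bf w}}^2,
\end{equation}
where $\ell$ is convex, for instance the square, logistic or hinge loss. We let $n,d\to\infty$ with $n/d\to\alpha$, keeping $\alpha,\Delta,\lambda>0$ and $\rho\in(0,1)$ fixed. The main theorem of Mignacco, Krzakala, Lu and Zdeborov\'a \cite{MKLZ} gives the limiting length of ${\bf w}$ and its overlap with ${\bf v}^*$.

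\paragraph*{\textbf{Contributions and related works ---}}
The proof in \cite{MKLZ}, like the analysis of the unregularized logistic loss in \cite{DKT}, rests on Gordon's inequality and its convex converse \cite{Gordon,TOH}. The loss at fixed length and overlap is compared with an auxiliary problem, which is reduced to a scalar one, passed to the limit and differentiated. More general mixtures are treated in \cite{Loureiro} through approximate message passing, with existence and uniqueness of the fixed point as an assumption. Other general tools are the Kac--Rice formula \cite{AMS} and a matrix version of the minimax comparison \cite{GMH}.

Two works are closer to ours. Mai and Liao \cite{MaiLiao} apply the leave-one-out method of \cite{ElKaroui} to balanced clusters, without bias and for three times differentiable losses. That method finds the response $\gamma$ of a margin to its own sample by expanding the minimizer and controlling an inverse Hessian. Zhang, Louart, Tiomoko and Liao \cite{ZLTL} add a Gaussian field to the objective and read the response from it, as part of a Hamilton--Jacobi interpolation for smooth losses. Both papers cover data that we do not.

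Our contribution is a proof of the theorem of \cite{MKLZ} with no comparison inequality, state evolution, interpolation or Hessian. We observe that the centroid is already a Gaussian field acting on ${\bf w}$. A sample that pulls on ${\bf w}$ with a given force enters the problem only through one linear combination of its noise and the centroid. The orthogonal combination is therefore \emph{exactly} independent of the minimizer. This one fact gives both the Gaussian part of the margin and the value of $\gamma$. Apart from basic convex analysis and weak convergence, we use only Gaussian integration by parts and a textbook bound on singular values, stated in Appendix~\ref{app:bounds}.

The remaining devices are borrowed. Turning a monotone estimating equation into an identity between events goes back at least to Huber \cite{Huber}. Our uniqueness computation is a first-order form of the Hilbert space convexity used in \cite{MRSY,BK}. Non-smooth losses are reached through the Moreau envelope \cite{Moreau}.

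\section{Main theoretical results}

Throughout, $\ell:\R\to\R$ is convex and
\begin{equation}\label{eq:coercive}
\rho\,\ell(b)+(1-\rho)\,\ell(-b)\to\infty\qquad\text{as }|b|\to\infty .
\end{equation}
This holds for every non-constant convex loss that is bounded below. It is also necessary for the equations to determine a bias (Section~\ref{sec:consequences}). We assume that $0$ does not minimize $\ell$, since otherwise ${\bf w}=0$ for every data set. No smoothness or growth condition is imposed.

Let $({\bf w},b_d)$ be any minimizer of \eqref{eq:loss}. One exists with probability tending to one, and we put
\[
m_d=\tfrac1d\,{\bf v}^{*\top}{\bf w},\qquad q_d=\tfrac1d\norm{{\bf w}}^2 .
\]
Let $P_\gamma(x)$ be the minimizer over $\omega$ of $\gamma\ell(\omega)+(\omega-x)^2/2$. It is continuous in $(\gamma,x)\in[0,\infty)\times\R$. Both $P_\gamma(x)$ and $x-P_\gamma(x)$ are nondecreasing and $1$-Lipschitz in $x$. Let $y$ be a label and $s$ an independent standard Gaussian. Given $(m,q,b,\gamma)$ with $q\ge0$ and $\gamma>0$, define
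\begin{gather}
h=m+yb+\sqrt{\Delta q}\,s,\qquad v=P_\gamma(h),\qquad u=\frac{h-v}{\gamma}\in\partial\ell(v),\label{eq:huv}\\
\hat m=-\alpha\,\E[u],\qquad \hat q=\alpha\Delta\,\E[u^2],\qquad \hat\gamma=\alpha\Delta\,\E[\partial_hu].\label{eq:hats}
\end{gather}
We call $(m,q,b,\gamma)$ a \emph{fixed point} if
\begin{equation}\label{eq:system}
m=\frac{\hat m}{\lambda+\hat\gamma},\qquad q=\frac{\hat q+\hat m^2}{(\lambda+\hat\gamma)^2},\qquad \gamma=\frac{\Delta}{\lambda+\hat\gamma},\qquad \E[yu]=0 .
\end{equation}
These are the equations of \cite[Theorem 1]{MKLZ}, with $-\gamma u$ written for $v-h$.

\begin{theorem}[Limits of the length, overlap and bias]\label{th1}
There is at most one fixed point.
\begin{enumerate}
\item[(i)] If it exists, then $q>0$ and $(m_d,q_d,b_d)\to(m,q,b)$ in probability.
\item[(ii)] It exists if $\ell$ is differentiable, and also if $\rho=1/2$ and $\ell$ is differentiable at $0$.
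\item[(iii)] If it does not exist, then $m_d,q_d\to0$ in probability.
\end{enumerate}
\end{theorem}

Case (iii) is absent from the statement in \cite{MKLZ}. It cannot be removed, as an example in Section~\ref{sec:consequences} shows. The proof also gives the second theorem of that paper.

\begin{theorem}[Test error and training loss]\label{th2}
In case (i), with $Q$ the standard Gaussian tail function, we have in probability
\[
\varepsilon_{\rm gen}\to\rho\,Q\Big(\frac{m+b}{\sqrt{\Delta q}}\Big)+(1-\rho)\,Q\Big(\frac{m-b}{\sqrt{\Delta q}}\Big),\qquad
\frac1d\min{\cal L}\to\frac{\lambda q}2+\alpha\,\E[\ell(v)] .
\]
\end{theorem}

\section{Proofs}

The argument has three parts: (1) monotonicity of $\partial\ell$ gives uniqueness; (2) when $\ell'$ is Lipschitz, a rotation gives the law of the margins, and the optimality conditions become \eqref{eq:system}; (3) monotonicity, used again, removes the smoothness.

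\subsection{Uniqueness of the fixed point}\label{sec:unique}

To a square integrable function $u$ of $(y,s)$ attach the vector $U=(-\alpha\E[u],\sqrt{\alpha\Delta}\,u)$ of the Hilbert space $\R\times L^2$. At a fixed point $\norm U^2=\hat m^2+\hat q$. With $r=\sqrt q$, equations \eqref{eq:system} and Gaussian integration by parts give
\begin{equation}\label{eq:norms}
\gamma\hat m=\Delta m,\qquad \gamma\norm U=\Delta r,\qquad \alpha\sqrt\Delta\,\E[su]=r\hat\gamma=\norm U-\lambda r .
\end{equation}
If $r=0$, then $u=0$ and $v=yb$. Both $b$ and $-b$ would then minimize $\ell$, and so would $0$. Hence $r>0$.

Since $v=m+yb+\sqrt\Delta\,rs-\gamma u$, every $u'\in L^2$ with $\E[yu']=0$ satisfies
\begin{equation}\label{eq:pair}
\alpha\,\E[u'v]=r\alpha\sqrt\Delta\,\E[su']-\frac\gamma\Delta\,U\cdot U' .
\end{equation}
Take a second fixed point, marked by primes and built on the same $(y,s)$, possibly for another loss. Applying \eqref{eq:pair} and \eqref{eq:norms} to each of the four products gives
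\begin{equation}\label{eq:two}
\alpha\,\E[(u-u')(v-v')]=-\lambda(r-r')^2-\frac{\gamma+\gamma'}\Delta\big(\norm U\norm{U'}-U\cdot U'\big).
\end{equation}
If the two losses are the same, the left side is nonnegative. Thus $r=r'$, and $U,U'$ are positively proportional, so $\gamma U=\gamma'U'$. The first identity in \eqref{eq:norms} now gives $m=m'$. The last one, multiplied by $\gamma$, gives $\gamma=\gamma'$. Therefore $u=u'$, which says that the monotone function $x-P_\gamma(x)$ is invariant under translation by $b-b'$. If $b\ne b'$, it is constant and $\ell$ is affine, contrary to \eqref{eq:coercive}. \done

\subsection{The optimality conditions}

Put $\bth={\bf w}/\sqrt d$, $\bmu={\bf v}^*/\sqrt d$ and $\g_i=\sqrt\Delta\,y_i{\bf z}_i$. The vectors $\bmu\sim{\cal N}(0,{\bf I}/d)$ and $\g_i\sim{\cal N}(0,\Delta{\bf I})$ are independent of each other and of the labels. Let ${\bf G}$ be the matrix with rows $\g_i^\top$, let $\zeta_i=\g_i^\top\bmu$, and write $\av{\cdot}$ for the average over $i\le n$. The margins are $v_i=m_d+y_ib_d+\g_i^\top\bth$. At a minimizer there are $u_i\in\partial\ell(v_i)$ such that
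\begin{equation}\label{eq:kkt}
\lambda\bth+\frac1d\sum_iu_i(\bmu+\g_i)=0,\qquad \av{y_iu_i}=0 .
\end{equation}
Define $k_d$ by the first equation below. The scalar products of \eqref{eq:kkt} with $\bmu$ and $\bth$ give the other two:
\begin{equation}\label{eq:scalar}
k_d=-\tfrac nd\av{u_i},\qquad \lambda m_d-k_d\norm\bmu^2+\tfrac nd\av{\zeta_iu_i}=0,\qquad \lambda q_d+\tfrac nd\av{v_iu_i}=0 .
\end{equation}
Thus all we need is the empirical law of $(y_i,\zeta_i,v_i)$.

The following routine bounds are proved in Appendix~\ref{app:bounds}. Here $\ell_\epsilon(x)=\min_\omega[\ell(\omega)+(\omega-x)^2/(2\epsilon)]$ is the Moreau envelope, with $0<\epsilon\le1$. Constants $C$ never depend on $d$.

\begin{lemma}\label{lem:bounds}
Each $\ell_\epsilon$ satisfies \eqref{eq:coercive}. With probability tending to one, the following hold with $C$ independent of $\epsilon$: (a) $\norm\bmu\le2$ and $\norm{{\bf G}}\le C\sqrt d$; (b) for $\ell$ and every $\ell_\epsilon$, minimizers exist and all satisfy $\norm\bth+|b_d|\le C$; (c) for $\ell$, the subgradients in \eqref{eq:kkt} satisfy $\av{u_i^2}\le C$.
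\end{lemma}

\subsection{The law of the margins from a rotation}\label{sec:rotation}

In this subsection and the next, $\ell$ has a Lipschitz derivative. We freeze the three random scalars $(m_d,b_d,k_d)$. For $\tau=(m,b,k)\in\R^3$, let
\begin{equation}\label{eq:frozen}
\bth^\tau=\arg\min_{\bth}\ \frac1d\sum_{i=1}^n\ell(m+y_ib+\g_i^\top\bth)+\frac\lambda2\norm\bth^2-k\,\bmu^\top\bth .
\end{equation}
By \eqref{eq:kkt}, the choice $\tau=\tau_d:=(m_d,b_d,k_d)$ returns the true minimizer. In this subsection $\tau$ is deterministic, $v_i=m+y_ib+\g_i^\top\bth^\tau$ and $u_i=\ell'(v_i)$.

Fix a vector-valued test function $f(y,\zeta,v)$ with $\norm{f(x)-f(x')}\le C(1+\norm x+\norm{x'})\norm{x-x'}$, and set
\[
T_d^\tau=\big(\bmu^\top\bth^\tau,\ \norm{\bth^\tau}^2,\ \av{f(y_i,\zeta_i,v_i)}\big).
\]
When $\norm{{\bf G}}\le C\sqrt d$, the Cauchy--Schwarz inequality shows that this expression is Lipschitz in $(\bth^\tau,\bmu,m,b)$ on bounded sets, uniformly in $d$.

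\begin{proposition}\label{prop}
Let $k\ne0$. Then $T_d^\tau$ is tight, and each subsequential limit in law $T=(\bar m,\bar q,\bar f)$ satisfies almost surely
\begin{equation}\label{eq:law}
\bar\gamma:=\frac{\Delta\bar m}{k}\ge0,\qquad \bar f=\E\big[f\big(y,\zeta,P_{\bar\gamma}(h)\big)\,\big|\,T\big].
\end{equation}
Here $y$ is a label independent of $T$. Given $(T,y)$, the pair $(\zeta,h)$ is Gaussian with mean $(0,m+yb)$ and covariance $\Delta\left(\begin{smallmatrix}1&\bar m\\ \bar m&\bar q\end{smallmatrix}\right)$.
\end{proposition}

\noindent\emph{Proof. Step 1: a sample with a prescribed force.}
For $t\in\R$, replace the loss of the first sample in \eqref{eq:frozen} by the linear function $x\mapsto tx$. Call the minimizer $\bth(t)$, and put $v(t)=m+y_1b+\g_1^\top\bth(t)$. Comparing gradients shows that $\bth(u_1)=\bth^\tau$, so $v(u_1)=v_1$. Strong convexity gives
\[
\lambda\norm{\bth(t)-\bth(t')}^2\le-\frac{t-t'}d\,\g_1^\top\big(\bth(t)-\bth(t')\big).
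\]
Hence $v(t)$ is nonincreasing, and
\begin{equation}\label{eq:stable}
\norm{\bth(t)-\bth(t')}\le|t-t'|\,\norm{\g_1}/(\lambda d).
\end{equation}
For every $a\in\R$ we claim that
\begin{equation}\label{eq:switch}
v_1\le a\iff v(\ell'(a))\le a .
\end{equation}
Indeed, if $v_1\le a$, then $u_1\le\ell'(a)$ and so $v(\ell'(a))\le v_1$. If $v_1>a$, then $u_1\ge\ell'(a)$ and so $v(\ell'(a))\ge v_1$. It therefore suffices to study deterministic forces $t$.

\smallskip\noindent\emph{Step 2: one sample does not move $T^\tau_d$.}
The quantity $\lambda\norm{\bth(0)}$ is at most the norm of the gradient, at the origin, of the objective defining $\bth(0)$. Given the labels, this gradient is a centered Gaussian vector with covariance at most $C{\bf I}/d$. Also, $\bth(0)$ is independent of $\g_1$. So all moments of $\norm{\bth(0)}$ and $v(0)$ are bounded in $d$. Since $u_1$ solves $t=\ell'(v(t))$, whose right side is nonincreasing, we have $|u_1|\le|\ell'(v(0))|$. By \eqref{eq:stable}, all moments of $u_1$, $v_1$ and $\norm{\bth^\tau}$ are bounded, as are those of $\zeta_1$. By exchangeability $T_d^\tau$ is tight. Pass to a subsequence along which $T^\tau_d\Rightarrow T$.

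Fix $t$, and define
\begin{equation}\label{eq:rotation}
\tilde\bmu=\bmu-\frac t{kd}\,\g_1,\qquad \tilde\g=\g_1+\frac{\Delta t}k\,\bmu .
\end{equation}
Let $\tilde T_d$ be $T_d^\tau$ with $(\bth^\tau,\bmu)$ replaced by $(\bth(t),\tilde\bmu)$ throughout, and with the term $i=1$ omitted. Both $\norm{\bth(t)-\bth^\tau}$ and $\norm{\tilde\bmu-\bmu}$ are $O_P(d^{-1/2})$. Hence $\tilde T_d-T^\tau_d\to0$ in probability.

\smallskip\noindent\emph{Step 3: the rotation.}
The jointly Gaussian vectors \eqref{eq:rotation} have cross-covariance $\big(\frac{\Delta t}{kd}-\frac{\Delta t}{kd}\big){\bf I}=0$, so they are independent. The linear term in the objective defining $\bth(t)$ is $-k\tilde\bmu^\top\bth$. Thus $\bth(t)$ and $\tilde T_d$ are functions of $\tilde\bmu$ and $(y_i,\g_i)_{i\ge2}$ only, and $(y_1,\tilde\g)$ is independent of all these variables. Conditionally on them, $(\tilde\g^\top\tilde\bmu,\tilde\g^\top\bth(t))$ is a centered Gaussian pair. Its covariance is $\Delta+O(1/d)$ times the Gram matrix of $\tilde\bmu$ and $\bth(t)$. On the other hand, \eqref{eq:rotation} gives
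\begin{align*}
v(t)&=m+y_1b+\tilde\g^\top\bth(t)-t\,\frac{\Delta\,\bmu^\top\bth(t)}k,\\
\tilde\g^\top\tilde\bmu&=\Big(1-\frac{\Delta t^2}{k^2d}\Big)\zeta_1+\frac tk\Big(\Delta\norm\bmu^2-\frac{\norm{\g_1}^2}d\Big)=\zeta_1+o_P(1).
\end{align*}
Since $\norm{\tilde\bmu}\to1$, we conclude that for every $t$
\begin{equation}\label{eq:shift}
\big(T^\tau_d,y_1,\zeta_1,v(t)\big)\Rightarrow\big(T,y,\zeta,h-\bar\gamma t\big).
\end{equation}

\smallskip\noindent\emph{Step 4: back to the true margin.}
Since $v(1)\le v(0)$, \eqref{eq:shift} gives $\E[W(T)(\arctan h-\arctan(h-\bar\gamma))]\ge0$ for every bounded continuous $W\ge0$. This forces $\bar\gamma\ge0$ almost surely.

Put $v=P_{\bar\gamma}(h)$, so that $h=v+\bar\gamma\ell'(v)$. Then $v-a$ has the same sign as $h-\bar\gamma\ell'(a)-a$. Apply \eqref{eq:switch}, and \eqref{eq:shift} with $t=\ell'(a)$. For bounded continuous $W$ and every $a$ that is not an atom of $v$, we get
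\[
\E\big[W(T^\tau_d,y_1,\zeta_1)\,{\bf 1}\{v_1\le a\}\big]\to\E\big[W(T,y,\zeta)\,{\bf 1}\{v\le a\}\big].
\]
That is, $(T^\tau_d,y_1,\zeta_1,v_1)\Rightarrow(T,y,\zeta,v)$. Finally, exchangeability of the samples gives
\[
\E\big[W(T^\tau_d)\av{f(y_i,\zeta_i,v_i)}\big]=\E\big[W(T^\tau_d)f(y_1,\zeta_1,v_1)\big].
\]
The moment bounds of Step 2 let us pass to the limit on both sides, which proves \eqref{eq:law}. \done

\subsection{The fixed point equations}\label{sec:closing}

We return to the true minimizer. Choose $f$ to include the components $u$, $yu$, $\zeta u$ and $vu$, where $u=\ell'(v)$. By Lemma~\ref{lem:bounds}, the vector $S_d=(\tau_d,q_d,\av f)$ is tight. Let $(\tau,q,F)$, with $\tau=(m,b,k)$, be any point in the support of any subsequential limit law. Along that subsequence, for each $\delta\in(0,1)$, the event $A_\delta$ that Lemma~\ref{lem:bounds} applies and $S_d$ is within $\delta$ of this point has probability bounded away from zero. Note that $m^2\le q$.

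We first show that $k\ne0$. As $u_i$ is a nondecreasing function of $v_i$, we have $\av{v_iu_i}\ge\av{v_i}\av{u_i}$. So \eqref{eq:scalar} gives $\lambda q_d\le k_d\av{v_i}\le C|k_d|$. If $k=0$, then $q=m=0$, and $\av{(v_i-y_ib)^2}\le C\delta$ on $A_\delta$. Letting $\delta\to0$ in the equations for $\av{u_i}$ and $\av{y_iu_i}$ gives $\E[\ell'(yb)]=\E[y\ell'(yb)]=0$. Then $\ell'(\pm b)=0$ and $0$ minimizes $\ell$, a contradiction.

On $A_\delta$, replacing $\tau_d$ by $\tau$ changes the gradient in \eqref{eq:frozen} by at most $C\delta$. It therefore moves the minimizer by at most $C\delta/\lambda$, and $T_d^\tau$ is within $C\delta$ of $(m,q,F)$. So $(m,q,F)$ lies in the support of a subsequential limit of $T_d^\tau$. By dominated convergence, \eqref{eq:law} defines a closed set of values of $T$, so it holds at this point. Explicitly, $\gamma:=\Delta m/k\ge0$ and $F=\E[f(y,\zeta,v)]$, where $v=P_\gamma(h)$, $h$ is as in \eqref{eq:huv}, and ${\rm Cov}(\zeta,h\,|\,y)=\Delta m$.

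With $u=\ell'(v)$, the identities \eqref{eq:kkt} and \eqref{eq:scalar} now read
\[
\E[yu]=0,\qquad k=\hat m,\qquad \lambda m-\hat m+\alpha\E[\zeta u]=0,\qquad \lambda q+\alpha\E[vu]=0 .
\]
The variable $u$ is a Lipschitz function of $h$, and $v=h-\gamma u$. Gaussian integration by parts gives $\alpha\E[\zeta u]=\hat\gamma m$ and $\alpha\E[vu]=-\hat mm+\hat\gamma q-\gamma\hat q/\Delta$. Hence
\[
(\lambda+\hat\gamma)\,m=\hat m,\qquad \gamma=\frac{\Delta m}{\hat m}=\frac\Delta{\lambda+\hat\gamma}>0,\qquad (\lambda+\hat\gamma)\,q=\hat mm+\frac{\gamma\hat q}\Delta=\frac{\hat m^2+\hat q}{\lambda+\hat\gamma}.
\]
This is \eqref{eq:system}, so a fixed point exists. By uniqueness, only one point $(\tau,q,F)$ is possible. Therefore, in probability and for every test function $f$,
\begin{equation}\label{eq:smooth}
(m_d,q_d,b_d)\to(m,q,b),\qquad \av{f(y_i,v_i)}\to\E[f(y,v)] .
\end{equation}
The choice $f=\ell(v)$ gives the training loss. Given the data and the centroid, a new sample with label $y$ has margin ${\cal N}(m_d+yb_d,\Delta q_d)$, which gives the test error. Both theorems are now proved when $\ell'$ is Lipschitz, in particular for the square and logistic losses. \done

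\subsection{General convex losses}\label{sec:general}

We use the standard properties of the Moreau envelope \cite{Moreau}. It is convex, has a Lipschitz derivative, and has the same minimizers as $\ell$. If $u=\ell_\epsilon'(x)$ and $p=x-\epsilon u$, then $u\in\partial\ell(p)$ and $\ell_\epsilon(x)=\ell(p)+\epsilon u^2/2$. In particular \eqref{eq:smooth} applies to $\ell_\epsilon$. We mark by $\epsilon$ the quantities that belong to this loss, and put $p_i^\epsilon=v_i^\epsilon-\epsilon u_i^\epsilon$ and $p_\epsilon=v_\epsilon-\epsilon u_\epsilon$.

Subtract the conditions \eqref{eq:kkt} for the two losses and multiply by the difference of the minimizers. This gives
\begin{equation}\label{eq:compare}
\lambda\norm{\bth-\bth^\epsilon}^2+\tfrac nd\av{(u_i-u_i^\epsilon)(v_i-p_i^\epsilon)}=\epsilon\,\tfrac nd\av{(u_i-u_i^\epsilon)u_i^\epsilon}\le\epsilon\,\tfrac n{4d}\av{u_i^2}\le C\epsilon .
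\end{equation}
Every term on the left is nonnegative, since $\partial\ell$ is monotone. Thus $\norm{\bth-\bth^\epsilon}^2\le C\epsilon$, and the sign of the middle expression gives $\av{(u_i^\epsilon)^2}\le\av{u_i^2}\le C$. It follows that $(m_\epsilon,q_\epsilon)$ is Cauchy as $\epsilon\to0$, and that its limit $(m,q)$ is the limit in probability of $(m_d,q_d)$. Moreover $\norm{U_\epsilon}$, $b_\epsilon$ and $\gamma_\epsilon\le\Delta/\lambda$ are bounded. Take a sequence $\epsilon\to0$ along which $(b_\epsilon,\gamma_\epsilon)\to(b,\gamma)$.

\emph{If $q>0$, the limit is a fixed point.} By \eqref{eq:norms}, $\gamma_\epsilon=\Delta r_\epsilon/\norm{U_\epsilon}$ is bounded away from zero, so $\gamma>0$. We have $p_\epsilon=P_{\gamma_\epsilon+\epsilon}(h_\epsilon)$ and $u_\epsilon=(h_\epsilon-p_\epsilon)/(\gamma_\epsilon+\epsilon)$. By dominated convergence, these tend in $L^2$ to the variables $v$ and $u$ of \eqref{eq:huv}. Since $\hat\gamma=\alpha\sqrt{\Delta/q}\,\E[su]$, all of \eqref{eq:system} passes to the limit. The convergence of $b_d$ and of the training loss also follows from \eqref{eq:compare}; see Appendix~\ref{app:bias}.

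\emph{If $q=0$, there is no fixed point.} Suppose there were one, marked by primes. Monotonicity gives $(u'-u_\epsilon)(v'-p_\epsilon)\ge0$. Then \eqref{eq:two} yields
\[
\lambda(r'-r_\epsilon)^2\le\alpha\epsilon\,\E[(u'-u_\epsilon)u_\epsilon]\le\alpha\epsilon\,\E[u'^2]/4 .
\]
So $r'=0$, which was excluded in Section~\ref{sec:unique}. As $m^2\le q$, the two cases prove (i) and (iii).

\emph{Existence.} Suppose that $q=0$ and that $\ell$ is differentiable at $\pm b$. Since $\gamma_\epsilon\norm{U_\epsilon}=\Delta r_\epsilon\to0$, we have $p_\epsilon\to yb$, and so $u_\epsilon\to\ell'(yb)$, in probability. The $u_\epsilon$ are bounded in $L^2$, hence $\E[su_\epsilon]\to0$, and \eqref{eq:norms} gives $\norm{U_\epsilon}\to0$. Then $\ell'(\pm b)=0$ and $0$ minimizes $\ell$, a contradiction. When $\rho=1/2$, symmetry and uniqueness give $b_\epsilon=0$, so differentiability at $0$ suffices. This proves (ii). \done

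\section{Consequences for the range of the formulas}\label{sec:consequences}

\paragraph*{\textbf{Hinge loss and unequal clusters ---}}
A support vector machine can return ${\bf w}=0$ \cite{RPV}, and case (iii) is a high-dimensional form of this degeneracy. Take $\ell(v)=\max\{0,1-v\}$, $\rho=2/3$, $\alpha=\Delta=20$ and any $\lambda>0$. Let $u'=0$ if $y=1$ and $s>0$, and $u'=-1$ otherwise. Then $u'\in\partial\ell(y)$ and $\E[yu']=0$, while
\[
\alpha\sqrt\Delta\,\E[su']=\frac{40}3\sqrt{\frac{10}\pi}>\frac{20}3\sqrt{10}=\norm{U'} .
\]
At a fixed point, \eqref{eq:norms} and \eqref{eq:pair} would give $\E[u'v]\ge0$ and $\alpha\E[uv]=-\lambda q$. By monotonicity, $0\le\alpha\E[(u-u')(v-y)]\le-\lambda q<0$. So there is no fixed point, and $q_d\to0$.

\paragraph*{\textbf{The assumptions on the loss and the regularization ---}}
Condition \eqref{eq:coercive} loses nothing. If $\ell$ is affine, the equations do not involve $b$. If $\ell$ is not affine and a fixed point exists, then $q>0$, so both $\E[u\,|\,y=\pm1]$ lie strictly between the extreme slopes $\ell'(-\infty)$ and $\ell'(\infty)$. The equation $\E[yu]=0$ then gives $\rho\ell'(\infty)>(1-\rho)\ell'(-\infty)$ and $(1-\rho)\ell'(\infty)>\rho\ell'(-\infty)$, which is \eqref{eq:coercive}.

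The theorem concerns regularized learning and holds for every $\lambda>0$. We make no claim at $\lambda=0$, where $q_d$ need not be defined: the logistic loss has no minimizer on separable data, and the square loss has an unbounded set of minimizers when $n<d$.

\appendix

\section{Proof of Lemma~\ref{lem:bounds}}\label{app:bounds}

We use the following bound, which comes from a net argument \cite[Theorem 4.6.1]{Vershynin}. There is an absolute constant $C_0$ such that, for an $N\times j$ standard Gaussian matrix ${\bf A}$ and $t\ge0$, with probability at least $1-2e^{-t^2}$,
\begin{equation}\label{eq:sv}
\big|\,\norm{{\bf A}{\bf c}}-\sqrt N\,\big|\le C_0(\sqrt j+t)\qquad\text{for all unit vectors }{\bf c}\in\R^j .
\end{equation}
Together with the law of large numbers, this gives (a).

For (b), choose $B$ large with $\ell$ differentiable at $\pm B$. By \eqref{eq:coercive}, the slopes $c_\pm=\ell'(\pm B)$ satisfy $\rho c_+>(1-\rho)c_-$ and $(1-\rho)c_+>\rho c_-$. The two tangent lines give $\ell(x)\ge\ell_\epsilon(x)\ge c_\pm x-C$ for all $\epsilon\le1$, so $\ell_\epsilon$ satisfies \eqref{eq:coercive}. Use $c_+$ for the samples with $y_ib\ge0$ and $c_-$ for the others. When (a) holds and the fraction of positive labels is close enough to $\rho$, we obtain, for some $c>0$ and for each of these losses,
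\[
{\cal L}/d\ge\tfrac\lambda2\norm\bth^2+c|b|-C\norm\bth-C .
\]
At the origin ${\cal L}/d\le\frac nd\ell(0)$. This proves (b).

Part (c) is immediate when the slopes of $\ell$ grow at most linearly, as for the three classical losses. In general, apply \eqref{eq:sv} with $N=d$ and $t=\sqrt d/(4C_0)$ to each set $I$ of $\lfloor\eta d\rfloor$ samples. There are at most $(en/(\eta d))^{\eta d}$ such sets, and $\norm{\sum_{i\in I}c_i\bmu}\le2\sqrt{\eta d}\,\norm{{\bf c}}$. So for a small fixed $\eta>0$, with probability tending to one,
\[
\Big\lVert\sum_{i\in I}c_i(\bmu+\g_i)\Big\rVert\ge\tfrac12\sqrt{\Delta d}\,\norm{{\bf c}}\qquad\text{for all such $I$ and all }{\bf c}\in\R^I .
\]
Let $I$ index the largest values of $|v_i|$. Since $\av{v_i^2}\le C$, the margins outside $I$ are bounded by a constant, and so are their subgradients $u_i$. By \eqref{eq:kkt}, (a) and (b), we get $\norm{\sum_{i\in I}u_i(\bmu+\g_i)}\le Cd$. Hence $\sum_{i\in I}u_i^2\le Cd$. \done

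\section{The bias and the training loss for general losses}\label{app:bias}

We continue the case $q>0$ of Section~\ref{sec:general}. For each small $\epsilon$ in the chosen sequence, the estimates below hold with probability tending to one, with constants independent of $\epsilon$. Write $v_i-p_i^\epsilon=y_i\beta+e_i$, where
\[
\beta=b_d-b_d^\epsilon,\qquad e_i=(\bmu+\g_i)^\top(\bth-\bth^\epsilon)+\epsilon u_i^\epsilon .
\]
By \eqref{eq:compare}, $\av{e_i^2}\le C\epsilon$.

Fix $\delta>0$. As $\ell$ is not affine, its right derivative increases by some $\kappa>0$ from a point $a$ to $a+\delta$. Given $y$, the variable $v=P_\gamma(h)$ has full support, because $q>0$ and $P_\gamma$ is continuous and onto. Apply \eqref{eq:smooth} for $\ell_\epsilon$ to a bump function, and recall that $p_\epsilon\to v$. We find $c>0$ such that each class contains at least $cn$ samples with $p_i^\epsilon\in(a-\delta,a)$. All but $C\epsilon n/\delta^2$ of these have $|e_i|\le\delta$.

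Suppose that $|\beta|>3\delta$. The remaining samples in the class $y_i={\rm sign}\,\beta$ then satisfy $v_i-p_i^\epsilon>2\delta$. Hence $v_i>a+\delta$ and $u_i-u_i^\epsilon\ge\kappa$. Now \eqref{eq:compare} gives $2\kappa\delta\,(c-C\epsilon/\delta^2)\le C\epsilon$, which is false for small $\epsilon$. Thus $|\beta|\le3\delta$. Since $b_d^\epsilon\to b_\epsilon$ and $b_\epsilon\to b$, we conclude that $b_d\to b$ in probability. The test error follows as in Section~\ref{sec:closing}.

Finally, convexity gives
\[
|\ell(v_i)-\ell_\epsilon(v_i^\epsilon)|\le(|u_i|+|u_i^\epsilon|)\,|v_i-p_i^\epsilon|+\tfrac\epsilon2(u_i^\epsilon)^2 ,
\]
and the average of the right side is at most $C(\delta+\sqrt\epsilon)$. The same inequality for the limiting variables shows that $\E[\ell_\epsilon(v_\epsilon)]\to\E[\ell(v)]$. Use \eqref{eq:smooth} for $\ell_\epsilon$, and let $\epsilon\to0$ and then $\delta\to0$. We obtain $\av{\ell(v_i)}\to\E[\ell(v)]$ in probability, which completes the proof of Theorems~\ref{th1} and~\ref{th2}. \done

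\end{document}
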